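# Relaxed Wasserstein without Smoothness: Sharp Rates under Heavy Tails, with Applications to GANs and Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed Wasserstein (RW) divergence compares two distributions on $\mathbb R^d$ by optimal transport with a Bregman cost $D_\phi$. Guo, Hong, Lin and Yang bounded the RW divergence between a distribution and its empirical version when $\nabla\phi$ is Lipschitz. We prove moment and concentration bounds for every convex $\phi$, with constants independent of $\phi$. A new exponent appears. If $D_\phi(X,Y)$ has a moment of order $r>1$ for two independent observations, then for $d\ge3$ the tails contribute $n^{-2(r-1)/(2r+d-2)}$, in place of the Euclidean $n^{-(r-1)/r}$. Minimax lower bounds match our rates in every dimension, up to logarithms in borderline cases. We apply the results to the empirical loss of RW-based GANs and to ambiguity sets.

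## 1 Introduction

Transport costs are a standard way to compare a sample with a model. They serve as losses for generative adversarial networks (GANs) and define ambiguity sets in distributionally robust optimization (DRO). For these uses, Guo et al. (2018) studied the *Relaxed Wasserstein* (RW) divergence $W_{D_\phi}$, whose ground cost is the Bregman divergence of a convex function $\phi$. The same cost appears in Carlier and Jimenez (2007), and Kainth et al. (2023) develop its geometry.

The basic statistical question is how fast $W_{D_\phi}(\mathbb P_n,\mathbb P)$ tends to zero. Theorems 3.1–3.3 of Guo et al. (2018) answer it when $\nabla\phi$ is $L$-Lipschitz, by comparison with the quadratic cost and the results of Fournier and Guillin (2015). For $d\ge5$ and a noncritical $q>2$, their moment estimate is
$$\mathbb E\,W_{D_\phi}(\mathbb P_n,\mathbb P)\le CL\,(\mathbb E|X|^q)^{2/q}\big(n^{-2/d}+n^{-(q-2)/q}\big).$$
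The Lipschitz condition excludes the Kullback-Leibler (KL), Itakura-Saito and log-determinant divergences on their natural domains.

The metric theory has since been refined by Dedecker and Merlevède (2019), Lei (2020) and Dedecker et al. (2026), and extended to radial costs by Larsson et al. (2023). Smooth costs between different distributions are treated by Chizat et al. (2020) and Manole and Niles-Weed (2024). Through the decomposition lemma of Guo et al. (2018), these last results cover RW divergence when $X$ and $\nabla\phi(X)$ are bounded.

The closest work is Staudt and Hundrieser (2024). For a cost bounded by $h(x)+h(y)$ with $h\in L^{s+\epsilon}$ and $1<s\le2$, they extend rates from bounded sets at the price of a term $n^{-(s-1)/s}$. However, an $r$-th moment of $D_\phi(X,Y)$ guarantees such an envelope only in $L^{r/2}$. This route gives nothing for $r\le2$, and it needs $r>2d/(d-2)$ to reach $n^{-2/d}$.

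In this paper, we find the sharp rate. Our moment estimate (Theorem 3.4) holds for all convex $\phi$ and contains that of Guo et al. (2018). For $d\ge5$, $r>1$ and $r\ne2(d-1)/(d-2)$, it gives
$$\mathbb E\,W_{D_\phi}(\mathbb P_n,\mathbb P)\le C(d,r)\,\big(\mathbb E\,D_\phi(X,Y)^r\big)^{1/r}\Big(n^{-2/d}+n^{-\frac{2(r-1)}{2r+d-2}}\Big),\tag{1}$$
where $X,Y\sim\mathbb P$ are independent. The threshold for the rate $n^{-2/d}$ is therefore $r=2(d-1)/(d-2)$. We also prove a concentration inequality (Theorem 3.5). No estimator improves on (1) uniformly in $\phi$ (Theorem 3.7), and the new exponent already occurs for one fixed distribution and a classical generator (Example 2).

The exponent comes from the failure of the triangle inequality. A subset of a Bregman ball of radius $1$ can have an arbitrarily large diameter $R$. We show that for $d\ge3$ it splits into $O(R^{(d-2)/2})$ sets of bounded diameter, whatever $\phi$ is (Lemma 3.2).

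Section 2 fixes notation and collects tools. Section 3 proves the upper and lower bounds. Section 4 extends (1) to two different distributions and calibrates ambiguity sets. Section 5 concludes.

## 2 Background

This section recalls the two divergences and prepares three lemmas.

### 2.1 Notations

The sample space $\mathcal X$ is a Borel subset of a Euclidean space, and all sets and functions are Borel. We write $|x|$ for the Euclidean norm and $\mathbb P_n$ for the empirical distribution of independent $X_1,\dots,X_n\sim\mathbb P$. For $t>0$, we put $\|f\|_t=(\int|f|^t\,d\mathbb P)^{1/t}$. Unless stated otherwise, $C$ is a positive constant that depends only on $d$ and the exponents $r,s$ below. It may change from line to line.

### 2.2 Wasserstein Divergence

**Definition 2.1.** For a cost $c:\mathcal X\times\mathcal X\to[0,\infty)$, let $W_c(\mathbb Q,\mathbb P)=\inf_\pi\int c\,d\pi$, where $\pi$ ranges over the couplings of $\mathbb Q$ and $\mathbb P$. The diameter of a set $S$ is $\sup_{x,y\in S}c(x,y)$.

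We use the multiscale matching of Dereich et al. (2013) and Weed and Bach (2019), which needs no triangle inequality.

**Lemma 2.1.** *Let $\mathcal A_0=\{S\},\mathcal A_1,\dots$ be nested finite partitions of $S$, where the cells of $\mathcal A_i$ have diameter at most $\delta_i$ and $\delta_i\to0$. Let $\mu,\nu$ be finite measures on $S$ and let $\epsilon>0$. There is a measure $\pi$ of mass $\min\{\mu(S),\nu(S)\}$, with marginals at most $\mu$ and $\nu$, such that*
$$\int c\,d\pi\le\epsilon+\sum_{i\ge1}\delta_{i-1}\sum_{A\in\mathcal A_i}|\mu(A)-\nu(A)|.$$

*Proof.* Fix $I$ with $\delta_I\mu(S)\le\epsilon$. For $i=I,\dots,0$ in turn, couple as much of the unmatched mass as possible inside each cell of $\mathcal A_i$. Step $I$ costs at most $\epsilon$. After step $i$, the unmatched mass in $A\in\mathcal A_i$ is $|\mu(A)-\nu(A)|$. Step $i-1$ moves only this mass, at cost at most $\delta_{i-1}$ per unit. $\square$

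### 2.3 Bregman Divergence

Let $\phi$ be convex on a convex set $\mathcal X\subset\mathbb R^d$, and let $\nabla\phi$ be its gradient or any selection of subgradients. The Bregman divergence is
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle.$$
Our upper bounds use only the following structure. The extra generality is needed in Section 4.1.

**Definition 2.2.** A *Bregman kernel* is a function $D\ge0$ on $\mathcal X\times\mathcal X$ that vanishes on the diagonal and has the form
$$D(x,y)=\phi_1(x)+\phi_2(y)-\langle u(x),v(y)\rangle,\qquad u,v:\mathcal X\to\mathbb R^d.$$

For $D_\phi$, take $u(x)=x$ and $v=\nabla\phi$. From now on $D$ is a Bregman kernel, and diameters refer to the symmetrized cost
$$c(x,y)=D(x,y)+D(y,x)=\langle u(x)-u(y),v(x)-v(y)\rangle.\tag{2}$$
For a base point $o$, put $B(x,y)=\langle u(x)-u(o),v(y)-v(o)\rangle$. Expanding gives $B(x,x)=c(x,o)$ and
$$\begin{aligned}B(x,y)&=D(x,o)+D(o,y)-D(x,y),\\ c(x,y)&=B(x,x)+B(y,y)-B(x,y)-B(y,x).\end{aligned}\tag{3}$$
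We write $\ell_t(y)=\|c(\cdot,y)\|_t$ and $\ell=\ell_1$. Thus $\ell(y)$ is the mean cost between $y$ and a random observation.

**Remark 1.**

1. Since $W_D(\mathbb Q,\mathbb P)+W_D(\mathbb P,\mathbb Q)\le W_c(\mathbb Q,\mathbb P)$, a bound on $W_c$ controls RW divergence in both orders.
2. The embedding $x\mapsto(x,\phi_1(x),\phi_2(x),u(x),v(x))$ turns $D$ and $c$ into restrictions of continuous nonnegative costs. The empirical transport costs below are therefore measurable.

The next two lemmas use Auerbach's lemma in the following form. For a seminorm on a real space of dimension $m$, there are at most $m$ vectors $e_i$ and linear functionals $e_i^*$ such that, for every $f$,
$$\|e_i\|=1,\qquad|e_i^*(f)|\le\|f\|,\qquad\Big\|f-\sum_ie_i^*(f)e_i\Big\|=0.$$
The first lemma is a sensitivity bound of the kind used by Langberg and Schulman (2010).

**Lemma 2.2.** *Let $t\ge1$ and suppose $\ell_t<\infty$ almost surely. There are a function $g\ge0$ with $\|g\|_t\le2d+2$ and a set $\mathcal X_0$ of full measure such that $c(x,y)\le g(x)\ell_t(y)<\infty$ for all $x,y\in\mathcal X_0$.*

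*Proof.* Let $V$ be the span of the functions $c(\cdot,y)$ with $\ell_t(y)<\infty$. By (2), $V$ lies in the span of $1$, $\langle u,v\rangle$ and the coordinates of $u$ and $v$, so $\dim V\le2d+2$. Apply Auerbach's lemma to $\|\cdot\|_t$ on $V$, and put $g=\sum_i|e_i|$. The functions of seminorm zero form a finite-dimensional space, so they all vanish on one set of full measure. On that set, $|f|\le g\|f\|_t$ for every $f\in V$. Intersect it with $\{\ell_t<\infty\}$. $\square$

**Lemma 2.3.** *If $|B|\le a^2$ on $S\times S$ with $a>0$, there are maps $\xi,\eta:S\to[-a,a]^d$ with $B(x,y)=\langle\xi(x),\eta(y)\rangle$ on $S\times S$.*

*Proof.* On the span of $\{u(x)-u(o):x\in S\}$, the seminorm $\|z\|=\sup_{y\in S}|\langle z,v(y)-v(o)\rangle|$ is finite. Apply Auerbach's lemma and put $\xi_i(x)=a^{-1}e_i^*(u(x)-u(o))$ and $\eta_i(y)=a\langle e_i,v(y)-v(o)\rangle$. Set any remaining coordinates to zero. $\square$

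## 3 Relaxed Wasserstein Divergence

We first count the pieces needed to cover a set in Bregman geometry, and then turn these counts into statistical bounds.

### 3.1 Covering Properties

The first lemma combines Lemma 2.3 with the change of variables of Minty (1962), which McCann et al. (2012) used for transport plans.

**Lemma 3.1.** *A set $S$ of diameter at most $T>0$ has nested partitions $\mathcal A_0=\{S\},\mathcal A_1,\dots$ such that $\mathcal A_i$ has at most $2^{id}$ cells, each of diameter at most $8dT4^{-i}$.*

*Proof.* Take $o\in S$. By (3), Lemma 2.3 applies with $a=\sqrt{2T}$. The map $z=\xi+\eta$ takes values in $[-2a,2a]^d$, and
$$c(x,y)=\langle\xi(x)-\xi(y),\eta(x)-\eta(y)\rangle\le\tfrac14|z(x)-z(y)|^2.$$
Pull back the dyadic partitions of this cube. $\square$

The next lemma is the key step. For $R\ge1$, define
$$N_1(R)=1,\qquad N_2(R)=1+\log R,\qquad N_d(R)=R^{(d-2)/2}\quad(d\ge3).$$

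**Lemma 3.2 (Covering of Bregman Balls).** *Let $T>0$ and $R\ge1$. Suppose that $c(x,o)\le T$ for all $x\in S$ and that $S$ has diameter at most $RT$. Then $S$ can be partitioned into at most $CN_d(R)$ sets of diameter at most $CT$.*

*Proof.* Scale so that $T=1$. By (3), for $x,y\in S$,
$$-R\le B(x,y)\le2,\qquad0\le B(x,x)\le1.$$
By (3) again, it suffices to partition $S$ into sets on which $B\ge-C$. Lemma 2.3 gives $B(x,y)=\langle\xi(x),\eta(y)\rangle$ with $|\xi|,|\eta|\le\Lambda:=\sqrt{2dR}$.

If $d=1$, then $\xi(x)\eta(x)\ge0$. Take the set $\{\xi\ge0,\eta\ge0\}$ and its complement, on which $\xi\le0$ and $\eta\le0$. On each of them $B\ge0$. Now let $d\ge2$.

*Step 1: grouping by the ratio of lengths.* On each of the sets $\{|\xi|\le1/\Lambda\}$ and $\{|\eta|\le1/\Lambda\}$ we have $|B|\le1$. Split the rest of $S$ into the classes $S_k$, $k\in\mathbb Z$, on which $2^k\le|\xi|/|\eta|<2^{k+1}$. Put $R_k=2\Lambda^22^{-|k|}$. If $S_k$ is nonempty, then $R_k\ge1$. For $x,y\in S_k$,
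$$|\xi(x)||\eta(y)|\le2|\xi(y)||\eta(x)|,\qquad|\xi(x)||\eta(y)|\le R_k.\tag{4}$$
The second bound holds because $|\eta|\le2^{-k}\Lambda$ and $|\xi|\le2^{k+1}\Lambda$ on $S_k$.

On the part of $S_k$ where $|\xi||\eta|\le2$, the first bound gives
$$B(x,y)^2\le2|\xi(x)||\eta(x)||\xi(y)||\eta(y)|\le8.$$
This part is one piece of the partition.

*Step 2: choosing a frame.* On the remainder of $S_k$, the cosine of the angle between $\xi(x)$ and $\eta(x)$ lies in $[0,1/2]$. For each such pair of directions, Gram-Schmidt gives an orthonormal basis in which
$$\xi_1>|\xi|/2,\qquad\eta_2>|\eta|/2.\tag{5}$$
These conditions are open, and the set of such pairs of directions is compact. Hence the remainder splits into at most $C$ classes, each satisfying (5) in one fixed basis.

*Step 3: removing two coordinates.* Work in one such class. Put $\hat\xi=\xi/\xi_1$ and $\hat\eta=\eta/\eta_2$, and let $\zeta\in[-4,4]^{d-2}$ consist of the last $d-2$ coordinates of $\hat\xi+\hat\eta$. Since $\hat\xi_1=\hat\eta_2=1$, the first two coordinates do not contribute to the following inner product, and so
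$$\langle\hat\xi(x)-\hat\xi(y),\hat\eta(x)-\hat\eta(y)\rangle\le\tfrac14|\zeta(x)-\zeta(y)|^2.$$
Expand the left side, drop the two nonnegative diagonal terms, and multiply by $\xi_1(x)\eta_2(y)>0$. This gives
$$\begin{aligned}-B(x,y)&\le\frac{\xi_1(x)\eta_2(y)}{\xi_1(y)\eta_2(x)}B(y,x)+\frac{\xi_1(x)\eta_2(y)}4|\zeta(x)-\zeta(y)|^2\\&\le16+\frac{R_k}4|\zeta(x)-\zeta(y)|^2,\end{aligned}$$
where the second inequality uses (4), (5) and $B\le2$.

Cut $[-4,4]^{d-2}$ into at most $CR_k^{(d-2)/2}$ cubes of Euclidean diameter at most $R_k^{-1/2}$. No cutting is needed when $d=2$. On each preimage, $B\ge-17$. Finally,
$$\sum_{k:\,R_k\ge1}R_k^{(d-2)/2}\le CN_d(R).\qquad\square$$

### 3.2 Probabilistic Properties

We measure tails by two exponents, one for the mean cost and one for an envelope.

**Assumption A.** There are $r>1$, $s\in[\frac r{r+1},r]$, $M>0$ and $h:\mathcal X\to[0,\infty]$ such that
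$$c(x,y)\le h(x)+h(y)\ \text{ for all }x,y,\qquad\|\ell\|_r\le M,\qquad\|h\|_s\le M.$$

The envelope need not be integrable, and Corollary 3.4.1 shows that one exists whenever $\ell\in L^r$. Define
$$\sigma=\frac1s-\frac1r\in[0,1],\qquad\lambda=1+\frac{(d-2)_+\,\sigma}2,\qquad\gamma=\frac{1-1/r}\lambda,\qquad\kappa=\min\Big\{\frac12,\frac2d\Big\}.$$
The bulk rate and the tail rate are
$$\omega(t)=\begin{cases}t^{-1/2}\log(1+t),&d=4,\\t^{-\kappa},&\text{otherwise},\end{cases}\qquad\tau_n=\begin{cases}(\log(1+n)/n)^\gamma,&d=2,\ \sigma>0,\\n^{-\gamma},&\text{otherwise}.\end{cases}$$
Put $\rho_n=\omega(n)+\tau_n$ if $\gamma\ne\kappa$, and $\rho_n=(\omega(n)+\tau_n)\log(1+n)$ if $\gamma=\kappa$.

We begin with a deterministic bound, which replaces the comparison with the quadratic cost.

**Theorem 3.3 (Multiscale Bound).** *Under Assumption A, there are a set $\mathcal X_0$ of full measure and a countable family of sets $A\subset\mathcal X_0$ with weights $w_A>0$ such that, for every distribution $\mathbb Q$ on $\mathcal X_0$ and every $n\ge1$,*
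$$W_c(\mathbb Q,\mathbb P)\le\sum_Aw_A|\mathbb Q(A)-\mathbb P(A)|,\tag{6}$$
$$\sum_Aw_A1_A\le C(M+\ell),\tag{7}$$
$$\sum_Aw_A\min\Big\{\mathbb P(A),\sqrt{\mathbb P(A)/n}\Big\}\le CM\rho_n.\tag{8}$$

*Proof.* Scale so that $M=1$.

*Step 1: the sets.* Take $g$ and $\mathcal X_0$ from Lemma 2.2 with $t=1$, and remove from $\mathcal X_0$ the null set where $h=\infty$. Choose $o\in\mathcal X_0$ with $g(o)\le2d+2$. The function $G=1+g+\ell^r+h^s$ has integral at most $2d+5$. For integers $k,j\ge0$, let
$$L_k=\{x\in\mathcal X_0:2^k\le G<2^{k+1}\},\qquad L_{k,j}=\{x\in L_k:4^j\le1+\ell<4^{j+1}\}.$$
Then $\mathbb P(L_k)\le C2^{-k}$, and $L_{k,j}$ is empty unless $4^j\le T_k:=3\cdot2^{k/r}$.

On $L_{k,j}$ we have $c(x,o)\le g(o)\ell(x)\le C4^j$. The diameter of $L_{k,j}$ is at most $2\cdot2^{(k+1)/s}\le C2^{k\sigma}T_k$. Lemma 3.2 splits $L_{k,j}$ into *blocks* of diameter at most $C4^j$, whose number is at most
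$$CN_d(2^{k\sigma}T_k4^{-j})\le CN_d(2^{k\sigma})\,(T_k4^{-j})^{(d-1)/2}.\tag{9}$$

Subdivide every block by Lemma 3.1. A cell of generation $i\ge0$ in a block of $L_{k,j}$ has *scale* $m=j-i$. Give it the weight $C_04^m$, where $C_0$ is a large constant. Our family consists of all these cells, with different generations counted separately. Summing over $i$ proves (7).

*Step 2: the coupling.* Apply Lemma 2.1 to $\mathbb Q$ and $\mathbb P$ on each block, with errors summing to $\epsilon$. Let $\pi_0$ be the sum of the resulting measures, with marginals $\mu_0\le\mathbb Q$ and $\nu_0\le\mathbb P$. The remainders $\mu_1=\mathbb Q-\mu_0$ and $\nu_1=\mathbb P-\nu_0$ have the same mass $\delta$. For each block $S$,
$$\mu_1(S)+\nu_1(S)=|\mathbb Q(S)-\mathbb P(S)|.$$

Coupling $\mu_1$ directly with $\nu_1$ could be too expensive. We use instead
$$\pi=(1-\delta)\pi_0+\mu_1\otimes\mathbb P+\mu_0\otimes\nu_1.$$
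Its first marginal is $(1-\delta)\mu_0+\mu_1+\delta\mu_0=\mathbb Q$. Its second is $(1-\delta)\nu_0+\delta\mathbb P+(1-\delta)\nu_1=\mathbb P$. By Lemma 2.2,
$$\int c\,d\pi\le\int c\,d\pi_0+\int\ell\,d\mu_1+\int g\,d\mu_0\int\ell\,d\nu_1.$$
On each block $S$ we have $\mu_0(S)\le\mathbb P(S)$ and $g\le2\inf_SG$. Hence $\int g\,d\mu_0\le2\int G\,d\mathbb P\le C$. Since $\ell\le4^{j+1}$ on $L_{k,j}$, the last two terms are bounded by the part of (6) coming from generation $0$. Lemma 2.1 bounds the first term by $\epsilon$ plus the other generations. Letting $\epsilon\to0$ proves (6).

*Step 3: counting.* The cells of scale $m$ in $L_k$ are disjoint. By (9), their number is at most
$$CN_d(2^{k\sigma})\sum_{j:\,4^j\le T_k}(T_k4^{-j})^{(d-1)/2}\,2^{(j-m)d}\le CN_d(2^{k\sigma})(T_k4^{-m})^{d/2}.$$
Write $m=\lfloor\log_4T_k\rfloor-i$ with $i\ge0$, and put $n_k=2^kN_d(2^{k\sigma})$. By Cauchy-Schwarz, these cells contribute at most
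$$CT_k4^{-i}\,2^{-k}\min\Big\{1,\sqrt{2^{id}n_k/n}\Big\}$$
to (8). Since $T_k2^{-k}=3\cdot2^{-k\lambda\gamma}$, the left side of (8) is at most
$$C\sum_{k\ge0}2^{-k\lambda\gamma}\,\Omega(n/n_k),\qquad\Omega(t)=\sum_{i\ge0}4^{-i}\min\Big\{1,\sqrt{2^{id}/t}\Big\}.$$
We always have $\Omega\le4/3$. Splitting the sum where $2^{id}$ passes $t$ gives $\Omega(t)\le C\omega(t)$ for $t\ge1$.

*Step 4: summing over $k$.* We have $n_k=2^{k\lambda}$ for $d\ne2$, and $n_k=2^k(1+k\sigma\log2)$ for $d=2$. Let $k_*$ be the largest $k$ with $n_k\le n$. From $k_*\le\log_2n$ and $n_{k_*+1}>n$, we get $2^{-k_*\lambda\gamma}\le C\tau_n$. The terms with $k>k_*$ therefore sum to at most $C\tau_n$. For $k\le k_*$ there are three cases.

- If $\gamma>\kappa$, use $\omega(n/n_k)\le n_k^\kappa\,\omega(n)$. The series $\sum_k2^{-k\lambda\gamma}n_k^\kappa$ converges, so the total is at most $C\omega(n)$.
- If $\gamma=\kappa$, the same inequality bounds each of the $k_*+1$ terms by $C(\omega(n)+\tau_n)$.
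- If $\gamma<\kappa$, put $\kappa'=(\gamma+\kappa)/2$. Then $\omega(t)\le Ct^{-\kappa'}$ for $t\ge1$, and $n/n_k\ge2^{(k_*-k)\lambda}$. The $k$-th term is at most $C\tau_n2^{-(k_*-k)\lambda(\kappa'-\gamma)}$, so the total is at most $C\tau_n$.

This proves (8). $\square$

**Theorem 3.4 (Moment Estimate).** *Under Assumption A, for all $n\ge1$,*
$$\mathbb E\big[W_D(\mathbb P_n,\mathbb P)+W_D(\mathbb P,\mathbb P_n)\big]\le\mathbb E\,W_c(\mathbb P_n,\mathbb P)\le CM\rho_n.$$
*In particular, this holds for $D=D_\phi$ with any convex $\phi$, and $C$ does not depend on $\phi$.*

*Proof.* We have $\mathbb E|\mathbb P_n(A)-\mathbb P(A)|\le\min\{2\mathbb P(A),\sqrt{\mathbb P(A)/n}\}$. Apply (6) and (8). $\square$

**Corollary 3.4.1.** *Assumption A holds in each of the following cases, where $D=D_\phi$ in the first two and $L,K,K_1,K_2$ are positive.*

1. *$\nabla\phi$ is $L$-Lipschitz and $\mathbb E|X|^q\le K^q$ for some $q>2$. Here $r=q/2$, $\sigma=0$ and $M=4LK^2$.*
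2. *$\mathbb E|X|^a\le K_1^a$ and $\mathbb E|\nabla\phi(X)|^b\le K_2^b$, with $a,b>1$ and $1/r:=1/a+1/b<1$. Here $\sigma=0$ and $M=16K_1K_2$.*
3. *$\|\ell_t\|_r\le K$ for some $r>1$ and $t\in[1,r]$. Here $\sigma=1/t$ and $M=CK$.*

*Proof.* In case 1, take $h=2L|x|^2$. In case 2, take
$$h=4K_1K_2\big[(|x|/K_1)^a+(|\nabla\phi(x)|/K_2)^b\big]^{1/r}.$$
In both cases, (2) and Cauchy-Schwarz show that $h$ is an envelope, and $\ell\le h+\|h\|_1$.

In case 3, take $g$ from Lemma 2.2 and put $H=g^t+(\ell_t/K)^r$. Then $\|H\|_1\le C$, and $c(x,y)\le KH(x)^{1/t}H(y)^{1/r}$ on $\mathcal X_0\times\mathcal X_0$. With $1/s=1/t+1/r$, take $h=KH^{1/s}$ on $\mathcal X_0$ and $h=\infty$ elsewhere. Finally, $\ell\le\ell_t$. $\square$

**Remark 2.**

1. Case 1 is Theorem 3.2 of Guo et al. (2018). Its critical value for $d\ge5$ is $q=2d/(d-2)$. The value printed there repeats a misprint in Fournier and Guillin (2015), which Staudt and Hundrieser (2024) point out.
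2. For $t=r$, we have $\|\ell_r\|_r\le2(\mathbb E\,D(X,Y)^r)^{1/r}$, and $\gamma=2(r-1)/(2r+d-2)$ when $d\ge2$. This gives (1). The bulk rate dominates when $r>2$ for $d\le2$, when $r>5/2$ for $d=3$, and when $r>2(d-1)/(d-2)$ for $d\ge4$.
3. For $t=1$, a moment of the mean cost alone gives $\gamma=\frac2d(1-\frac1r)$ when $d\ge2$.

Deviations above the rate $\rho_n$ are governed by the tail of $\ell$ alone.

**Theorem 3.5 (Concentration Inequality).** *Under Assumption A, there is a constant $C_1=C_1(d,r,s)$ such that $Z=W_c(\mathbb P_n,\mathbb P)/M-C_1\rho_n$ satisfies, for all $n\ge1$ and $\epsilon>0$,*
$$\Pr(Z>\epsilon)\le Ce^{-n\epsilon^2/C}1_{\{r>2\}}+Cn(n\epsilon)^{-r}.$$
*If also $\int\exp((\ell/M)^\alpha)\,d\mathbb P\le2$, then, with $C$ depending on $\alpha$ as well,*
$$\Pr(Z>\epsilon)\le C\begin{cases}e^{-n\epsilon^2/C}+e^{-(n\epsilon)^\alpha/C},&0<\alpha<1,\\e^{-n\epsilon^2/C}1_{\{\epsilon\le1\}}+e^{-n\epsilon^\alpha/C}1_{\{\epsilon>1\}},&\alpha\ge1.\end{cases}$$

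*Proof.* Let $M=1$ and $U=\sum_Aw_A|\mathbb P_n(A)-\mathbb P(A)|$. By (6) and (8), $Z\le U-\mathbb EU$ when $C_1$ is large. By (7), replacing one observation $x$ by $x'$ changes $U$ by at most $(b(x)+b(x'))/n$, where $b=C(1+\ell)$.

We symmetrize the martingale differences as in Kontorovich (2014). Given $X_1,\dots,X_{i-1}$, the $i$-th Doob difference of $U$ has the form $f(X_i)-\int f\,d\mathbb P$, with $|f(x)-f(x')|\le(b(x)+b(x'))/n$. Let $X,X'\sim\mathbb P$ and a uniform sign $\chi$ be independent. For every convex $\Psi\ge0$,
$$\begin{aligned}\mathbb E\Psi\Big(f(X)-\int f\,d\mathbb P\Big)&\le\mathbb E\Psi\big(\chi|f(X)-f(X')|\big)\\&\le\mathbb E\Psi\big(\chi(b(X)+b(X'))/n\big)\le\mathbb E\Psi\big(2\chi b(X)/n\big).\end{aligned}$$
The first inequality uses Jensen's inequality and symmetry. The second holds because $\Psi(z)+\Psi(-z)$ is nondecreasing for $z\ge0$. The third is convexity.

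Apply this conditionally for $i=n,\dots,1$. It gives $\mathbb E\Psi(U-\mathbb EU)\le\mathbb E\Psi(\bar Y)$, where $\bar Y$ is the mean of $n$ independent copies of $2\chi b(X)$. The choice $\Psi(z)=(z-\epsilon/2)_+$ yields
$$\Pr(Z>\epsilon)\le\int_1^\infty\Pr(\bar Y>z\epsilon/2)\,dz.\tag{10}$$

For the mean of centered i.i.d. real variables with a finite $r$-th moment, or a finite exponential moment of order $\alpha$, the bounds in the statement are classical (Larsson et al., 2023, Proposition 3.1). Insert them in (10). The polynomial term keeps its form because $r>1$. Each exponential term is $e^{-H(\epsilon)}$, where $H(z\epsilon)\ge z^\beta H(\epsilon)$ for $z\ge1$ and a fixed $\beta>0$. If $H(\epsilon/2)\ge1$, its integral is at most $Ce^{-H(\epsilon/2)}$. Otherwise the claimed bound is trivial for large $C$. Finally, $H(\epsilon/2)\ge H(\epsilon)/C$. $\square$

### 3.3 Minimax Optimality

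Our lower bounds use smooth generators, so they do not rely on kinks of $\phi$. The next lemma builds such generators from finite data.

**Lemma 3.6.** *Let $x_i,p_i\in\mathbb R^d$ and $a_i\in\mathbb R$ for $0\le i\le N$. Suppose that $\Delta_{ij}=a_i+a_j-\langle x_i,p_j\rangle$ is zero for $i=j$ and at least $1/4$ for $i\ne j$. Then there are a smooth, strongly convex $\phi$ on $\mathbb R^d$ with Lipschitz gradient, and points $y_i$, such that $D_\phi(y_i,y_j)\le2\Delta_{ij}$ and*
$$D_\phi(z,y_i)+D_\phi(z,y_j)\ge1/8\qquad\text{for all }z\in\mathbb R^d,\ i\ne j.\tag{11}$$

*Proof.* Put
$$\psi(p)=\epsilon\log\sum_k\exp\big((\langle x_k,p\rangle-a_k)/\epsilon\big)+\epsilon|p|^2/2.$$
Its conjugate $\phi=\psi^*$ has the stated regularity. With $y_j=\nabla\psi(p_j)$, we have $D_\phi(z,y_j)=\phi(z)+\psi(p_j)-\langle z,p_j\rangle$.

As $\epsilon\to0$, $\psi(p)\to\max_k(\langle x_k,p\rangle-a_k)$. At $p_j$ the $k$-th term is $a_j-\Delta_{kj}$, so $k=j$ is the unique maximizer. Hence $\psi(p_j)\to a_j$, $y_j\to x_j$ and $\phi(y_j)=\langle y_j,p_j\rangle-\psi(p_j)\to a_j$. It follows that $D_\phi(y_i,y_j)\to\Delta_{ij}$.

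By Fenchel's inequality, the left side of (11) is at least
$$\psi(p_i)+\psi(p_j)-2\psi\Big(\frac{p_i+p_j}2\Big)\longrightarrow\min_k(\Delta_{ki}+\Delta_{kj})\ge\frac14.$$
Take $\epsilon$ small. $\square$

**Theorem 3.7 (Minimax Lower Bound).** *Fix $d\ge1$, $r>1$ and $\sigma\in[0,1]$. For every $n\ge2$, there are a smooth, strongly convex $\phi$ and a finite family $\mathcal F$ of distributions, each satisfying Assumption A with $M=1$, such that every estimator $\hat{\mathbb P}$ based on $n$ observations has*
$$\max_{\mathbb P\in\mathcal F}\mathbb E\,W_{D_\phi}(\hat{\mathbb P},\mathbb P)\ge(n^{-\kappa}+\tau_n)/C.$$
*If $\sigma=1/t$ with $t\in[1,r]$, the members of $\mathcal F$ can also be taken to satisfy $\|\ell_t\|_r\le1$.*

*Proof.* Since $\phi$ can be rescaled, it suffices to obtain each of $n^{-1/2}$, $n^{-2/d}$ and $\tau_n$ separately as a lower bound on the risk divided by $M$.

*Step 1: a testing bound.* Suppose $y_0,\dots,y_N$ satisfy (11). Let $\tilde{\mathbb P}$ be the image of $\hat{\mathbb P}$ under the map that sends $z$ to the first $y_i$ minimizing $D_\phi(z,y_i)$. If $z$ is not sent to $y_j$, then $D_\phi(z,y_j)\ge1/16$. For $\mathbb P$ supported on these points, it follows that
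$$W_{D_\phi}(\hat{\mathbb P},\mathbb P)\ge\frac1{32}\sum_i|\tilde{\mathbb P}(y_i)-\mathbb P(y_i)|.\tag{12}$$

We now use Assouad's argument. Let $N\le n$, and let $\mathcal F$ consist of the $2^N$ distributions that give mass $0$ or $1/(2n)$ to each of $y_1,\dots,y_N$ and the rest to $y_0$. If two members differ only in the choice at $y_i$, their sample laws are within $1/2$ in total variation. So $\mathbb E|\tilde{\mathbb P}(y_i)-\mathbb P(y_i)|$ averages at least $1/(8n)$ over the pair. Averaging (12) over $\mathcal F$ gives
$$\max_{\mathbb P\in\mathcal F}\mathbb E\,W_{D_\phi}(\hat{\mathbb P},\mathbb P)\ge\delta/256,\qquad\delta:=N/n.\tag{13}$$

*Step 2: the bulk terms.* Take $\phi=|x|^2$, for which distinct lattice points satisfy (11). Choose $n+1$ of them in a cube of side $Cn^{1/d}$. Then $c\le Cn^{2/d}$ on these points, and (13) with $N=n$ gives the ratio $n^{-2/d}/C$.

Next take two adjacent lattice points, and give the first one mass $1/2$ or $1/2+1/(4\sqrt n)$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Then (12) gives the ratio $n^{-1/2}/C$.

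*Step 3: the tail term.* In Lemma 3.6, take $x_0=p_0=0$, $a_0=0$, and $a_i=1/2$ for $i\ge1$. Then $\Delta_{i0}=\Delta_{0i}=1/2$ for $i\ge1$. Choose the other vectors as follows.

- For $d\ge3$, let $m=\lfloor n^{\sigma/(2\lambda)}\rfloor$, and list the $N=m^{d-2}$ points $v_i$ of $\{1,\dots,m\}^{d-2}$. Put
$$x_i=(1,-|v_i|^2,v_i),\qquad p_i=(1-|v_i|^2,1,2v_i).$$
Then $\Delta_{ij}=|v_i-v_j|^2\le dm^2$ and $n^{-1/\lambda}/C\le\delta\le n^{-1/\lambda}$.
- For $d=2$ and $\sigma>0$, let $N=\lceil\frac\sigma4\log n\rceil$, $x_i=(2^i,4^i)$ and $p_i=(2^{1-i},-4^{-i})$. Then $\Delta_{ij}=(2^{i-j}-1)^2\le4^N\le4n^{\sigma/2}$.
- In the remaining cases, let $N=1$ and let $x_1=p_1$ be a unit vector.

In each case, Lemma 3.6 applies, $N\le n$, $\Delta_{ij}\le C\delta^{-\sigma}$ and $\delta^{1-1/r}\ge\tau_n/C$. In particular, $c(y_i,y_0)\le2$ and $c(y_i,y_j)\le C\delta^{-\sigma}$.

Every member of $\mathcal F$ puts mass at most $\delta$ outside $y_0$. Take $h(y_0)=0$, $h(y_i)=C\delta^{-\sigma}$ for $i\ge1$, and $h=\infty$ elsewhere. Then $\|h\|_s\le C\delta^{1/s-\sigma}=C\delta^{1/r}$. For $t=1$, and also for $t=1/\sigma$ when this lies in $[1,r]$,
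$$\ell_t(y_0)\le2\delta^{1/t}\le2\delta^{1/r},\qquad\ell_t(y_i)\le2+C\delta^{1/t-\sigma}\le C.$$
Hence $\|\ell_t\|_r\le C\delta^{1/r}$, and we may take $M=C\delta^{1/r}$. By (13), the ratio is at least $\delta^{1-1/r}/C\ge\tau_n/C$. $\square$

**Remark 3.** Theorems 3.4 and 3.7 match up to constants, with two exceptions. A logarithmic gap remains when $\gamma=\kappa$, and when $d=4$ and $\gamma>1/2$. The logarithm in $\tau_n$ for $d=2$ is necessary.

### 3.4 Choices of $\phi$

The first example has the Euclidean tail rate. The second has the new one, with $\phi$ and $\mathbb P$ independent of $n$.

**Example 1.** Let $\phi(x)=\sum_ix_i\log x_i$ on $(0,1]^d$. This is the KL generator, which Guo et al. (2018) use in their experiments, and its gradient is not Lipschitz. By (2), $h(x)=\sum_i|\log x_i|$ is an envelope. If $h\in L^r(\mathbb P)$, then Theorems 3.4 and 3.5 apply with $\sigma=0$ and $\gamma=1-1/r$.

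**Example 2.** Let $d\ge3$, write $x=(x_1,x')$, and take
$$\phi(x)=-\tfrac12\log(x_1^2-|x'|^2)\qquad\text{on }\{x_1>|x'|\}.$$
For $d=3$, this is $-\frac12\log\det$ on positive definite $2\times2$ matrices, and $D_\phi$ is the KL divergence between centered Gaussians. For each $r>1$, we construct one distribution with $\mathbb E\,D_\phi(X,Y)^r<\infty$ such that
$$\mathbb E\,W_{D_\phi}(\mathbb P_n,\mathbb P)\ge\frac{n^{-2(r-1)/(2r+d-2)}}{C\log^2(1+n)}\qquad\text{for all }n.\tag{14}$$

For $k\ge k_0$, choose disjoint sets $\Theta_k$ of $\lfloor2^{k(d-2)}/k^2\rfloor$ unit vectors in $\mathbb R^{d-1}$, such that distinct $\theta\in\Theta_k$ and $\vartheta\in\Theta_l$ satisfy $|\theta-\vartheta|\ge2^{-\min\{k,l\}}$. A greedy choice in increasing order of $k$ works for large $k_0$. Indeed, the excluded caps cover a fraction at most $C\sum_{k\ge k_0}k^{-2}<1$ of the sphere.

Spread mass $k^{-2}4^{-kr}$ evenly over the points $(\sqrt{1+16^k},4^k\theta)$ with $\theta\in\Theta_k$, and call them layer $k$. Put the remaining mass at $(1,0)$. All atoms satisfy $x_1^2-|x'|^2=1$, and for such points
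$$|x'||y'|-\langle x',y'\rangle\le D_\phi(x,y)=x_1y_1-\langle x',y'\rangle-1\le2x_1y_1.$$
The upper bound gives the finite $r$-th moment. The lower bound, together with the exact formula at $(1,0)$, shows that an atom of layer $k$ is at cost at least $4^k/2$ from every other atom.

An atom of layer $k$ has mass comparable to $2^{-k(2r+d-2)}$. Take the first $k$ for which this mass is at most $1/(2n)$, so that $2^{k(2r+d-2)}\le Cn$. The sample misses each atom of this layer with probability at least $1/2$. The expected cost is thus at least $\frac14k^{-2}4^{-k(r-1)}$, which proves (14).

In particular, for covariance matrices of bivariate Gaussians, a finite second moment of the KL cost guarantees the rate $n^{-2/5}$ and no better exponent.

## 4 Applications

### 4.1 RWGANs

An RW-based GAN evaluates its loss between a sample from the data distribution $\mathbb P$ and a sample from a model $\mathbb Q$. For a fixed model, the same rate controls the error of this evaluation. The proof subtracts optimal dual potentials from the cost, as Manole et al. (2024) do in the quadratic case. Here the potentials need no regularity, because the constant in Theorem 3.4 is the same for all kernels.

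**Theorem 4.1.** *Let $\phi$ be convex and $r>1$, and suppose $\iint D_\phi^r\,d\mathbb P\,d\mathbb Q\le K^r$ with $K>0$. Define $\rho_n$ with $\sigma=1/r$. For independent empirical distributions $\mathbb P_n$ and $\mathbb Q_m$,*
$$\mathbb E\big|W_{D_\phi}(\mathbb P_n,\mathbb Q_m)-W_{D_\phi}(\mathbb P,\mathbb Q)\big|\le CK(\rho_n+\rho_m).$$

*Proof.* Write $W=W_{D_\phi}$. By Remark 1, we may regard the cost as continuous and nonnegative, and it is integrable under $\mathbb P\otimes\mathbb Q$. Kantorovich duality (Ambrosio et al., 2008, Section 6.1) then gives an optimal plan $\pi$ and functions $f_1\in L^1(\mathbb P)$ and $f_2\in L^1(\mathbb Q)$, with values in $[-\infty,\infty)$, such that
$$f_1(x)+f_2(y)\le D_\phi(x,y)\quad\text{everywhere},$$
with equality on a set $\mathcal Z$ of full $\pi$-measure.

Normalize so that $\int f_1\,d\mathbb P=0$ and $\int f_2\,d\mathbb Q=W(\mathbb P,\mathbb Q)\ge0$. Integrating the inequality in each variable shows that, on $\mathcal Z$,
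$$-\int D_\phi(x',y)\,\mathbb P(dx')\le-f_2(y)\le f_1(x)\le\int D_\phi(x,y')\,\mathbb Q(dy').$$
Hence $\|f_1\|_r\le2K$. The inequality of von Bahr and Esseen (1965) gives
$$\mathbb E\Big|\int f_1\,d\mathbb P_n\Big|\le CKn^{-\min\{1/2,\,1-1/r\}}\le CK\rho_n.$$

On $\mathcal Z$, the function $D((x,y),(x',y'))=D_\phi(x,y')-f_1(x)-f_2(y')$ is a Bregman kernel with the same $d$. Its symmetrization satisfies $c\le D_\phi(x,y')+D_\phi(x',y)$, so $\|\ell_r\|_r\le2K$ under $\pi$.

Let $\pi_n$ be the empirical distribution of $n$ draws from $\pi$, with first marginal $\mathbb P_n$. Any coupling of $\pi_n$ and $\pi$ projects to a coupling of $\mathbb P_n$ and $\mathbb Q$. Together with weak duality, this gives
$$0\le W(\mathbb P_n,\mathbb Q)-W(\mathbb P,\mathbb Q)-\int f_1\,d\mathbb P_n\le W_c(\pi_n,\pi).$$
By Theorem 3.4 and Corollary 3.4.1, $\mathbb E|W(\mathbb P_n,\mathbb Q)-W(\mathbb P,\mathbb Q)|\le CK\rho_n$.

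The same argument applies when the second distribution is sampled. Use it conditionally on $\mathbb P_n$ to obtain
$$\mathbb E|W(\mathbb P_n,\mathbb Q_m)-W(\mathbb P_n,\mathbb Q)|\le C\rho_m\,\mathbb E\Big(\iint D_\phi^r\,d\mathbb P_n\,d\mathbb Q\Big)^{1/r}\le CK\rho_m,$$
where the last step is Jensen's inequality. $\square$

### 4.2 Robust Optimization

In DRO, an ambiguity set should contain the true distribution with a prescribed probability $1-\beta$. Under Assumption A, Theorem 3.5 shows that $\{\mathbb Q:W_{D_\phi}(\mathbb Q,\mathbb P_n)\le\delta_n\}$ does so for
$$\delta_n=CM\Big(\rho_n+\sqrt{\log(2/\beta)/n}+n^{-(1-1/r)}\beta^{-1/r}\Big).$$
The same radius works with the two arguments reversed. This finite-sample guarantee covers the KL and Itakura-Saito costs without keeping the data away from the boundary of the domain.

## 5 Conclusion

Moment and concentration bounds for RW divergence need no smoothness of $\phi$. A moment of the divergence itself is enough, and the constants are uniform over all convex generators. Under this assumption the heavy-tail exponent depends on the dimension, and we have determined it exactly. We have not resolved the logarithmic factors at the critical moment or in the bulk term for $d=4$.
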